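\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A defect theorem]{A defect theorem for super-identical pseudospectra}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $A,B$ be $N\times N$ matrices with super-identical pseudospectra, and let $1\le r<N$.
We prove that, if the largest or the smallest singular value of some $A-z_0I$
is non-zero and has multiplicity at least $N-r$, then
\[
\|p(A)\|\le\sqrt{r}\,\|p(B)\|
\]
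for all polynomials $p$. For every $r\ge3$, this is the best constant that is independent of $N$.
For $r\le2$, the matrix $B$ is unitarily equivalent to $A$ or to its transpose,
and this remains true if the repeated singular value is an intermediate one.
By contrast, an intermediate singular value of multiplicity at least $N-4$ yields no bound independent of $N$.
The inequality extends, with constant $\sqrt{r+1}$, to Hilbert-space contractions with $\rank(I-A^*A)\le r$.
\end{abstract}

\maketitle

\section{Introduction and statement of results}\label{S:intro}

Write $s_1(T)\ge\dots\ge s_N(T)$ for the singular values of a complex $N\times N$ matrix $T$,
and $\|T\|=s_1(T)$. Following \cite{FR09}, matrices $A$ and $B$ are said to have
\emph{super-identical pseudospectra} if $s_j(A-zI)=s_j(B-zI)$ for all $j$ and all $z\in\CC$.
The central result of this article compares $p(A)$ with $p(B)$ by means of a constant
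in which the dimension plays no part.

\begin{theorem}\label{T:defect}
Let $1\le r<N$, and let $A,B$ be $N\times N$ matrices with super-identical pseudospectra.
Suppose that, for some $z_0\in\CC$, the largest or the smallest singular value of $A-z_0I$
is non-zero and has multiplicity at least $N-r$. Then every polynomial $p$ satisfies
\begin{equation}\label{E:kyfan}
\|p(A)\|^2\le s_1(p(B))^2+\dots+s_r(p(B))^2,
\end{equation}
and consequently
\begin{equation}\label{E:defect}
\|p(A)\|\le\sqrt r\,\|p(B)\|.
\end{equation}
For each $r\ge3$, the constant $\sqrt r$ cannot be decreased, even if $N=r^2+r$.
\end{theorem}

\begin{corollary}\label{C:dissipative}
Let $1\le r<N$, and let $A,B$ be $N\times N$ matrices with super-identical pseudospectra.
If $A+A^*$ is negative semidefinite and of rank at most $r$, then
\[
r^{-1/2}\|e^{tB}\|\le\|e^{tA}\|\le r^{1/2}\|e^{tB}\|\quad(t\in\RR).
\]
\end{corollary}

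\begin{proof}
Let $\phi(z):=(1+z)/(1-z)$ and $R:=(I-A)^{-1}$. Then
\[
I-\phi(A)^*\phi(A)=-2R^*(A+A^*)R,
\]
so the largest singular value of $\phi(A)$ is $1$, with multiplicity at least $N-r$.
By Lemma~\ref{L:basic}\,(ii) below, $\phi(A)$ and $\phi(B)$ have super-identical pseudospectra,
and some polynomial takes them to $e^{tA}$ and $e^{tB}$ respectively.
Apply \eqref{E:defect} to this pair, in both orders.
\end{proof}

\begin{remarks}
(i) The model case of Theorem~\ref{T:defect} is that of a contraction $A$ whose \emph{defect index},
$\rank(I-A^*A)$, is at most $r$. This explains our title.

(ii) The hypothesis can be read off from the pseudospectral data, so it is symmetric in $A$ and $B$.

(iii) For $r=1,2$ the best constant is $1$, by Theorem~\ref{T:rigid} below.
The optimal constants for $r=1,2,3,4,\dots$ are thus $1,1,\sqrt3,2,\dots$.
\end{remarks}

We now describe where the problem comes from.
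Ordinary pseudospectra, which record only $s_N(A-zI)$, do not control the norms $\|p(A)\|$;
see \cite[Section~47]{TE05}.
Fortier Bourque and Ransford \cite{FR09} proved that super-identical pseudospectra do, in the sense that
$\|p(A)\|\le\sqrt N\|p(B)\|$.
Ransford and Walsh \cite{RW} lowered the constant to $\sqrt{N-2}$ for $N\ge4$, and showed that this is sharp for $N=4$.
They did so by applying their four-mean theorem to the squares of the singular values of $p(A)$ and $p(B)$.

In these arguments the dimension enters because a sum of $N$ squared singular values is
compared with its largest term. This leads one to ask what the constant really counts.
Is it the size of the matrix, or only the number of directions in which the matrix fails to be unitary?
The distinction matters for a large system that loses energy through a few channels,
as in Corollary~\ref{C:dissipative}.
Theorem~\ref{T:defect} answers the question for contractions: only $r$ terms of the sum are needed.
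It improves on the bound of \cite{RW} whenever $r\le N-3$.
Since every non-zero matrix satisfies the hypothesis with $r=N-1$, the bound of \cite{RW} might suggest
that the right constant is $\sqrt{r-1}$. The sharpness statement shows that, for $r\ge3$, it is not.

Must the repeated singular value be an extreme one?
If there are at most two exceptional singular values, then its position is irrelevant, and much more is true.

\begin{theorem}\label{T:rigid}
Let $A,B$ be $N\times N$ matrices with super-identical pseudospectra.
Suppose that one of the following holds:
\begin{enumerate}[\normalfont(a)]
\item for some $z_0\in\CC$ and $s>0$, all but at most two of the singular values of $A-z_0I$ are equal to $s$;
\item $\rank(A-A^*)\le2$.
\end{enumerate}
Then $B$ is unitarily equivalent to $A$ or to $A^T$. In particular, $\|p(A)\|=\|p(B)\|$ for all polynomials $p$.
\end{theorem}

Condition (a) always holds if $N=3$, and in that case the result is due to Fortier Bourque and Ransford \cite{FR09}.
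For general matrices with super-identical pseudospectra, Armentia, Gracia and Velasco \cite{AGV12} proved similarity,
but already for $N=4$ there is no bound on the condition number of the similarity \cite{RW}.

If $A=U+R$ with $U$ unitary, then $A^*A-I=U^*R+R^*A$, so at most $2\rank R$ of the singular values of $A$ differ from $1$
(see \cite{DPRV19} for an exact characterization).
Hence Theorem~\ref{T:rigid} applies to all rank-one perturbations of unitary or Hermitian matrices,
and in particular to companion matrices of every size.
For rank-two perturbations, the situation changes completely.

\begin{theorem}\label{T:ranktwo}
Let $n\ge1$, let $N=2^{n+1}-1$ and let $\epsilon>0$.
There exist $N\times N$ matrices $A,B$ with super-identical pseudospectra,
each the sum of a unitary matrix and a matrix of rank at most two, and a polynomial $p$, such that
\[
\|p(A)\|>(\sqrt n-\epsilon)\|p(B)\|>0.
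\]
Here $\epsilon<1$ is understood. The same is true with `Hermitian' in place of `unitary'.
\end{theorem}

Thus, for $r\ge4$, the words `the largest or the smallest' cannot be removed from Theorem~\ref{T:defect},
whatever function of $r$ is put in place of $\sqrt r$.
For an intermediate singular value, the only case left is $r=3$, and we have not been able to decide it.

Finally, our method applies in infinite dimensions, where the bounds of \cite{FR09,RW} give no information.

\begin{theorem}\label{T:operators}
Let $A,B$ be bounded operators on complex Hilbert spaces such that
$(A-zI)^*(A-zI)$ is unitarily equivalent to $(B-zI)^*(B-zI)$ for each $z\in\CC$.
If $\|A\|\le1$ and $\rank(I-A^*A)\le r<\infty$, then every polynomial $p$ satisfies
\[
\|p(A)\|\le\sqrt{r+1}\,\|p(B)\|.
\]
If in addition $A^n\to0$ strongly, then $\sqrt{r+1}$ may be replaced by $\sqrt r$.
\end{theorem}

We do not know whether $\sqrt r$ is valid without the additional assumption.

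Our examples show incidentally that no estimate independent of $N$ holds for unrestricted matrices,
a question recorded in \cite[Section~5.3]{PY17}.
We claim no priority for this by-product, nor do we determine the best constant for a given $N$.

Section~\ref{S:defect} contains the proof of \eqref{E:kyfan},
and Section~\ref{S:operators} adapts it to obtain Theorem~\ref{T:operators}.
Theorem~\ref{T:rigid} is proved in Section~\ref{S:rigid}.
The examples needed for the last assertion of Theorem~\ref{T:defect} and for Theorem~\ref{T:ranktwo}
are constructed in Section~\ref{S:sharpness}.

\section{Defect theorem}\label{S:defect}

We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm.
For a polynomial $h(z)=\sum_kh_kz^k$, we set $\|h\|_{H^2}^2:=\sum_k|h_k|^2$.
Part~(i) of the first lemma comes from \cite{FR09}, and part~(ii) is routine.

\begin{lemma}\label{L:basic}
Let $A,B$ be $N\times N$ matrices with super-identical pseudospectra.
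\begin{enumerate}[\normalfont(i)]
\item We have $\tr(A^jA^{*k})=\tr(B^jB^{*k})$ for all $j,k\ge0$.
Hence $A$ and $B$ have the same characteristic polynomial, and $\|q(A)\|_2=\|q(B)\|_2$ for every polynomial $q$.
\item Let $\phi$ be a M\"obius transformation whose pole is not an eigenvalue of $A$.
Then $\phi(A)$ and $\phi(B)$ have super-identical pseudospectra.
For each entire function $f$, there is a polynomial $q$ with $f(A)=q(\phi(A))$ and $f(B)=q(\phi(B))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For large $|z|$,
\[
\sum_{j=1}^Ns_j(A-zI)^{-2}=\|(zI-A)^{-1}\|_2^2=\sum_{j,k\ge0}\frac{\tr(A^jA^{*k})}{z^{j+1}\,\overline z^{\,k+1}}.
\]
Now compare coefficients with the corresponding expansion for $B$.

(ii) The first assertion is clear for affine maps, so it suffices to treat $\phi(z)=1/z$.
Let $z\in\CC$ and $t\in\RR$, with $a:=|z|^2-t\ne0$. Then
\[
A^*\bigl[(A^{-1}-zI)^*(A^{-1}-zI)-tI\bigr]A=a\bigl[(A-wI)^*(A-wI)-cI\bigr],
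\]
where $w=\overline z/a$ and $c=|w|^2-1/a$.
Taking determinants and using $|\det A|=|\det B|$, we see that
$(A^{-1}-zI)^*(A^{-1}-zI)$ has the same characteristic polynomial as its counterpart for $B$.
For the second assertion, choose by Hermite interpolation a polynomial $q$ that agrees with $f\circ\phi^{-1}$
on the matrix $\phi(A)\oplus\phi(B)$.
\end{proof}

Let $T$ be a contraction on a Hilbert space $H$, with $\rank(I-T^*T)\le r$.
Choose $C:H\to\CC^r$ with $C^*C=I-T^*T$. For an operator $X$ commuting with $T$, define
\[
\nu(T,X):=\sup\bigl\{\|Ch(T)X\|_2: h\text{ a polynomial},\ \|h\|_{H^2}\le1\bigr\}.
\]
This does not depend on the choice of $C$.
The point of the definition is that $h$ is scalar, which will make $\nu$ a function of the pseudospectral data.
The next lemma shows that scalar test functions suffice.
Its proof uses a device familiar from the theory of vectorial Hankel operators \cite{Pe03},
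namely the extraction of a scalar outer factor from a vector-valued function.

\begin{lemma}\label{L:nu}
Let $T,X$ be as above.
\begin{enumerate}[\normalfont(i)]
\item We have $\nu(T,X)\le\sup_P\|PX\|_2$, where $P$ runs over the orthogonal projections of rank at most $r$.
In particular, $\nu(T,X)\le\sqrt r\|X\|$.
\item For all $x\in H$,
\[
\|Xx\|^2\le\nu(T,X)^2\|x\|^2+\lim_{n\to\infty}\|T^nXx\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|Cy\|^2=\|y\|^2-\|Ty\|^2$, telescoping gives
\begin{equation}\label{E:telescope}
\sum_{k\ge0}\|CT^ky\|^2=\|y\|^2-\lim_{n\to\infty}\|T^ny\|^2\quad(y\in H).
\end{equation}

(i) Let $\|h\|_{H^2}\le1$ and $Z:=Ch(T)$.
By \eqref{E:telescope} and the Cauchy--Schwarz inequality, $\|Z\|\le1$.
The projection $P$ onto the range of $Z^*$ has rank at most $r$, and $\|ZX\|_2=\|ZPX\|_2\le\|PX\|_2$.

(ii) Write $Cy=(\langle y,c_1\rangle,\dots,\langle y,c_r\rangle)$ and $\nu:=\nu(T,X)$.
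In view of \eqref{E:telescope}, we must show that $\sum_k\|CT^kXx\|^2\le\nu^2\|x\|^2$.
By duality in $\ell^2$, it is enough to prove that
\begin{equation}\label{E:dual}
\Bigl|\sum_{i=1}^r\langle\xi_i(T)Xx,c_i\rangle\Bigr|\le\nu\|x\|
\end{equation}
for all polynomials $\xi_1,\dots,\xi_r$ such that $\eta:=1-\sum_i\|\xi_i\|_{H^2}^2>0$.

By the Fej\'er--Riesz theorem, there is a polynomial $h$, without zeros in the closed unit disk,
such that $|h|^2=\eta+\sum_i|\xi_i|^2$ on the unit circle. Note that $\|h\|_{H^2}=1$.
The functions $u_i:=\xi_i/h$ are holomorphic near the closed disk, and $\sum_i|u_i|^2\le1$ on the circle.
If $W$ is a unitary dilation of $T$ (see \cite[Chapter~I]{SNF}), then
\[
\sum_i\|u_i(T)x\|^2\le\sum_i\|u_i(W)x\|^2\le\|x\|^2.
\]
As $X$ commutes with $T$, the left-hand side of \eqref{E:dual} is
\[
\Bigl|\sum_i\bigl\langle u_i(T)x,\,X^*h(T)^*c_i\bigr\rangle\Bigr|
\le\|x\|\Bigl(\sum_i\|X^*h(T)^*c_i\|^2\Bigr)^{1/2}=\|x\|\,\|Ch(T)X\|_2.
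\]
This proves \eqref{E:dual}.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{T:defect}]
Let $s$ be the repeated singular value.
Apply Lemma~\ref{L:basic}\,(ii) with $\phi(z)=(z-z_0)/s$ if $s$ is the largest singular value,
and with $\phi(z)=s/(z-z_0)$ if it is the smallest.
This reduces us to the case where $A$ and $B$ are contractions with defect index at most $r$.

Let $C_A^*C_A=I-A^*A$ and $C_B^*C_B=I-B^*B$. For every polynomial $q$, Lemma~\ref{L:basic}\,(i) gives
\[
\|C_Aq(A)\|_2^2=\|q(A)\|_2^2-\|Aq(A)\|_2^2=\|q(B)\|_2^2-\|Bq(B)\|_2^2=\|C_Bq(B)\|_2^2.
\]
Taking $q=hp$ and using Lemma~\ref{L:nu}\,(i), we obtain
\[
\nu(A,p(A))^2=\nu(B,p(B))^2\le\sum_{j=1}^rs_j(p(B))^2.
\]

An eigenvector of a contraction with unimodular eigenvalue spans a reducing subspace.
Hence $A$ is an orthogonal sum $A_0\oplus A_1$, where $A_0^n\to0$ and $A_1$ is unitary
(either summand may be absent).
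By Lemma~\ref{L:nu}\,(ii), we have $\|p(A_0)\|\le\nu(A,p(A))$.
Also $\|p(A_1)\|\le\|p(B)\|$, because $A_1$ is normal and its eigenvalues are eigenvalues of $B$.
Together, these estimates yield \eqref{E:kyfan}, and hence \eqref{E:defect}.
\end{proof}

\section{Hilbert-space operators}\label{S:operators}

In infinite dimensions the traces in Lemma~\ref{L:basic} are no longer defined,
but the differences of traces used above still make sense.

\begin{proof}[Proof of Theorem~\ref{T:operators}]
The hypothesis with $z=0$ shows that $B$ too is a contraction with defect index at most $r$.
Choose $C_A,C_B$ as before.
For $|\lambda|<1$, put $R:=(I-\overline\lambda A)^{-1}$ and $A_\lambda:=(A-\lambda I)R$, and define $B_\lambda$ likewise.
Then
\begin{equation}\label{E:mobius}
I-A_\lambda^*A_\lambda=(1-|\lambda|^2)R^*C_A^*C_AR,
\end{equation}
a finite-rank operator with spectrum in $[0,1]$. For $0\le t<1$, we have
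\[
A_\lambda^*A_\lambda-tI=(1-t|\lambda|^2)R^*\bigl[(A-wI)^*(A-wI)-cI\bigr]R,
\]
where $w=(1-t)\lambda/(1-t|\lambda|^2)$, and where $c\in\RR$ depends only on $\lambda$ and $t$.
So the kernels of $A_\lambda^*A_\lambda-tI$ and $B_\lambda^*B_\lambda-tI$ have the same dimension.
Thus $I-A_\lambda^*A_\lambda$ and $I-B_\lambda^*B_\lambda$ have the same non-zero eigenvalues, with multiplicities,
and therefore the same trace. By \eqref{E:mobius},
\[
\|C_A(I-\overline\lambda A)^{-1}\|_2^2=\|C_B(I-\overline\lambda B)^{-1}\|_2^2\quad(|\lambda|<1).
\]
Expanding in powers of $\lambda$ and $\overline\lambda$ gives
$\tr(C_AA^jA^{*k}C_A^*)=\tr(C_BB^jB^{*k}C_B^*)$ for all $j,k\ge0$.
Hence $\|C_Aq(A)\|_2=\|C_Bq(B)\|_2$ for all polynomials $q$, and Lemma~\ref{L:nu} shows that
\begin{equation}\label{E:remainder}
\|p(A)x\|^2\le r\|p(B)\|^2\|x\|^2+\lim_{n\to\infty}\|A^np(A)x\|^2.
\end{equation}
If $A^n\to0$ strongly, then there is nothing more to prove.

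In general, we use the isometric asymptote of $A$ (see \cite[Chapter~IX]{SNF}).
The seminorm $|x|:=\lim_n\|A^nx\|$ obeys the parallelogram law.
Factoring out its null vectors and completing, we obtain a Hilbert space, which we may suppose non-zero,
on which $A$ induces an isometry $V$.
For every polynomial $q$ we have $|q(A)x|\le\|q(A)\|\,|x|$, so $\|q(V)\|\le\|q(A)\|$.
By the Wold decomposition, the norm of $p(V)$ equals its spectral radius. Therefore
\[
\|p(V)\|=\lim_{k\to\infty}\|p(V)^k\|^{1/k}\le\lim_{k\to\infty}\|p(A)^k\|^{1/k}=\max_{\sigma(A)}|p|.
\]
The maximum is attained at a boundary point $z$ of the spectrum $\sigma(A)$.
At such a point $A-zI$ is not bounded below. By hypothesis, neither is $B-zI$, so $|p(z)|\le\|p(B)\|$.
The limit in \eqref{E:remainder} is thus at most $\|p(B)\|^2\|x\|^2$, and the theorem follows.
\end{proof}

\section{Two exceptional singular values}\label{S:rigid}

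To prove Theorem~\ref{T:rigid}, we reduce it to a problem about $2\times2$ matrices.
The following fact belongs to classical invariant theory. We include a proof for convenience.

\begin{lemma}\label{L:2x2}
Let $(M_j)_{j\ge0}$ and $(M_j')_{j\ge0}$ be complex $2\times2$ matrices such that
$\tr M_j=\tr M_j'$ and $\tr(M_jM_k)=\tr(M_j'M_k')$ for all $j,k$.
Then, possibly after replacing every $M_j$ by its transpose, we have
\[
\tr(M_{j_1}\cdots M_{j_m})=\tr(M'_{j_1}\cdots M'_{j_m})\quad(m\ge1,\ j_1,\dots,j_m\ge0).
\]
\end{lemma}

\begin{proof}
For $v=(x,y,z)\in\CC^3$, let
\[
[v]:=\begin{pmatrix}z&x-iy\\x+iy&-z\end{pmatrix},
\]
and write $M_j=m_jI+[v_j]$ and $M_j'=m_j'I+[v_j']$.
The hypotheses say that $m_j=m_j'$ and $v_j\cdot v_k=v_j'\cdot v_k'$, where the dot product is bilinear.
The product of two determinants of the form $\det(v_j,v_k,v_l)$ is a determinant of dot products.
Hence there is a single sign such that $\det(v_j',v_k',v_l')=\pm\det(v_j,v_k,v_l)$ for all $j,k,l$.
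Transposing the $M_j$ changes the sign of the second coordinate of each $v_j$, so we may assume that the sign is $+$.
Finally, $\tr[v]=0$, $\tr([u][v])=2u\cdot v$, and
\[
[u][v][w]=i\det(u,v,w)I+(v\cdot w)[u]-(u\cdot w)[v]+(u\cdot v)[w].
\]
By induction on $m$, the trace of $M_{j_1}\cdots M_{j_m}$ is a universal polynomial
in the $m_j$, the dot products and the determinants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rigid}]
We first reduce (a) to (b). Let $T:=(A-z_0I)/s$, so that $\rank(I-T^*T)\le2$.
Choose a unimodular $\zeta$ that is not an eigenvalue of $T$, and set $R:=(\zeta I-T)^{-1}$ and $A_1:=i(\zeta I+T)R$.
Then
\[
A_1-A_1^*=2iR^*(I-T^*T)R
\]
has rank at most two. Now $A_1$ is a M\"obius transform of $A$,
and M\"obius transformations and their inverses respect unitary equivalence and transposition.
By Lemma~\ref{L:basic}\,(ii), it therefore suffices to treat (b).

Assume (b). As $t\to\infty$,
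\[
t^{-1}\bigl[(A+itI)^*(A+itI)-t^2I\bigr]\to i(A^*-A),
\]
so $i(A^*-A)$ and $i(B^*-B)$ have the same eigenvalues. In particular, $B$ also satisfies (b).
Write $K:=A-A^*=EF$, where $E$ is $N\times2$ and $F$ is $2\times N$, and put $M_j:=FA^jE$.
Define $M_j'$ from $B$ in the same way.
For large $|z|$, consider the function
\[
\Theta(z):=I+F(zI-A)^{-1}E=I+\sum_{j\ge0}M_jz^{-j-1},
\]
which is a form of the characteristic function of Liv\v sic \cite{Li54}.
The resolvent identity and the formula $\det(I+XY)=\det(I+YX)$ give
\[
\Theta(z)^{-1}=I-F(zI-A^*)^{-1}E
\quad\text{and}\quad
\det\Theta(z)=\frac{\det(zI-A^*)}{\det(zI-A)}.
\]

Call a quantity \emph{shared} if it has the same value for $A$ and for $B$.
By Lemma~\ref{L:basic}\,(i), $\det\Theta(z)$ and the numbers $t_{j,k}:=\tr(A^jA^{*k})$ are shared.
Hence so are
\begin{align*}
\tr(KA^j)&=t_{j+1,0}-t_{j,1},\\
\tr(KA^{*k})&=t_{1,k}-t_{0,k+1},\\
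\tr(KA^jKA^{*k})&=t_{j+2,k}-2t_{j+1,k+1}+t_{j,k+2}.
\end{align*}
It follows, on expanding the resolvents, that $\tr\Theta(z)$ and $\tr(\Theta(z)\Theta(w)^{-1})$ are shared.
The Cayley--Hamilton theorem for $2\times2$ matrices yields
\[
\tr(\Theta(z)\Theta(w))=\tr\Theta(z)\,\tr\Theta(w)-\det\Theta(w)\,\tr(\Theta(z)\Theta(w)^{-1}),
\]
so this is shared as well. Comparing coefficients, we find that $(M_j)$ and $(M_j')$ satisfy the hypotheses of Lemma~\ref{L:2x2}.

Replacing $(A,E,F)$ by $(A^T,F^T,E^T)$ transposes every $M_j$ and leaves $\tr A^j$ unchanged.
After making this replacement if necessary, we conclude that all the numbers
\[
\tr A^j\quad\text{and}\quad\tr(KA^{j_1}\cdots KA^{j_m})=\tr(M_{j_1}\cdots M_{j_m})
\]
are shared. Since $A^*=A-K$, the trace of every word in $A$ and $A^*$ is shared.
By Specht's theorem \cite{Sp40}, this implies that $A$ and $B$ are unitarily equivalent.
\end{proof}

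\section{Sharpness results}\label{S:sharpness}

All our examples come from one construction. A bar over a matrix denotes entrywise complex conjugation.

\begin{proposition}\label{P:pairs}
For $1\le i\le m$, let $S_i$ be a square matrix, and let $a_i$ be a column vector with the same number of rows.
Form the block-diagonal matrices $S:=S_1\oplus\dots\oplus S_m$ and $a:=a_1\oplus\dots\oplus a_m$, the latter having $m$ columns.
If $M$ is a diagonal $n\times n$ matrix and $Y$ is any $m\times n$ matrix, then
\begin{equation}\label{E:pair}
A:=\begin{pmatrix}S&aY\\0&M\end{pmatrix}
\quad\text{and}\quad
B:=\begin{pmatrix}S&a\overline Y\\0&M\end{pmatrix}
\end{equation}
have super-identical pseudospectra.
\end{proposition}

\begin{proof}
Fix $z\in\CC$, and choose unitary matrices $P_i,Q_i$ such that $P_i(S_i-zI)Q_i$ is real and diagonal.
Replacing $(P_i,Q_i)$ by $(D_iP_i,Q_iD_i^*)$ for a suitable diagonal unitary $D_i$, we may suppose that $P_ia_i$ is real too.
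Let $P:=\bigoplus_iP_i$ and $Q:=\bigoplus_iQ_i$, and let $D$ be a diagonal unitary matrix such that $D(M-zI)$ is real.
Then
\[
(P\oplus D)(A-zI)(Q\oplus I)\quad\text{and}\quad(P\oplus D)(B-zI)(Q\oplus I)
\]
are complex conjugates of one another, so they have the same singular values.
\end{proof}

For a matrix $U$ without zero entries, let $\Phi(U)$ be the matrix with entries $U_{jk}/\overline{U_{jk}}$.
We shall need unitary matrices for which $\Phi(U)$ has nearly the smallest conceivable norm.

\begin{lemma}\label{L:hadamard}
Let $r\ge3$ and $\delta>0$. There is an $r\times r$ unitary matrix $U$ without zero entries such that $\|\Phi(U)\|<\sqrt r+\delta$.
\end{lemma}

\begin{proof}
Since $\Phi(U\otimes V)=\Phi(U)\otimes\Phi(V)$, the set of $r$ for which the conclusion holds for all $\delta$ is closed under multiplication.
Every integer $r\ge3$ is a product of numbers covered by the following three cases.

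\emph{Case I: $r$ is odd, or twice an odd prime.}
There exist an odd integer $\ell$ and an $r\times r$ matrix $H$, whose entries are $\ell$-th roots of unity, such that $HH^*=rI$.
For odd $r$, take the Fourier matrix. For $r=2\ell$ with $\ell$ prime, this is a theorem of Butson \cite{Bu62}.
Let $U:=H/\sqrt r$. Then $\Phi(U)=(H_{jk}^2)$ is the image of $H$ under the automorphism of the $\ell$-th cyclotomic field
that squares each $\ell$-th root of unity. This automorphism commutes with complex conjugation, so $\Phi(U)\Phi(U)^*=rI$.

\emph{Case II: $r=4$.}
Let $J$ be the $4\times4$ matrix of ones, and let $U:=e^{itJ}=I+\frac14(e^{4it}-1)J$.
As $t\to0^+$, we have $\Phi(U)\to2I-J$, which has norm $2$.

\emph{Case III: $r=8$.}
Let $\omega:=e^{3\pi i/8}$ and $c:=2^{-1/4}$. Consider the circulant matrix $U_0=(u_{j-k})$, with indices modulo $8$, where
\begin{gather*}
u_0=1+\sqrt2,\qquad u_{\pm1}=ic(\omega-1),\qquad u_{\pm2}=\omega^2,\\
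u_{\pm3}=ic(\omega+1),\qquad u_4=1-\sqrt2.
\end{gather*}
Its eigenvalues are the values of
\[
u_0+2u_1\cos\theta+2u_2\cos2\theta+2u_3\cos3\theta+u_4\cos4\theta
\]
at the multiples $\theta$ of $\pi/4$, namely
\[
\omega\bigl(4\cos(3\pi/8)\pm4ic\bigr),\qquad 2\sqrt2\,(1\pm ic),\qquad 2-2\omega^2.
\]
Each has squared modulus $8+4\sqrt2$, so a positive multiple $U$ of $U_0$ is unitary.
Using $\omega^8=-1$, one checks that $u_d/\overline{u_d}=\omega^{d^2}$ for all $d$.
Hence $\Phi(U)_{jk}=\omega^{j^2}\omega^{-2jk}\omega^{k^2}$.
As $\omega^{-2}$ is a primitive eighth root of unity, $\|\Phi(U)\|=\sqrt8$.
\end{proof}

\begin{proof}[Proof of the sharpness statement in Theorem~\ref{T:defect}]
Let $U$ be an $r\times r$ unitary matrix without zero entries, and let $N:=r^2+r$.
For small $\epsilon>0$, we shall construct $N\times N$ contractions $A,B$ of defect index at most $r$,
with super-identical pseudospectra, and a polynomial $p$, such that
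\begin{equation}\label{E:limits}
\epsilon^r\|p(A)\|\to r\quad\text{and}\quad\epsilon^r\|p(B)\|\to\|\Phi(U)\|\qquad(\epsilon\to0).
\end{equation}
In view of Lemma~\ref{L:hadamard}, this will prove the result.

For $1\le i\le r$, let $q_i$ be the monic polynomial of degree $r$ with $q_i(j)=U_{ij}$ for $j=1,\dots,r$,
and set $\chi_i(z):=\epsilon^rq_i(z/\epsilon)$.
Let $G_i$ be the companion matrix of $\chi_i$ that has ones on the superdiagonal and the coefficients in the last row.
Writing $e_1,\dots,e_r$ for the standard basis of $\CC^r$, we have
\begin{equation}\label{E:companion}
(zI-G_i)^{-1}e_r=\chi_i(z)^{-1}(1,z,\dots,z^{r-1})^T.
\end{equation}
As $\epsilon\to0$, the matrix $G_i$ tends to the nilpotent Jordan block $G$, which satisfies $I-GG^*=e_re_r^*$.
So, for small $\epsilon$, the linear equation $\Gamma_i-G_i\Gamma_iG_i^*=e_re_r^*$ has a unique solution.
This solution is Hermitian, and $\Gamma_i\to I$. Put
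\[
S_i:=\Gamma_i^{-1/2}G_i\Gamma_i^{1/2}\quad\text{and}\quad a_i:=\Gamma_i^{-1/2}e_r,
\]
so that $S_iS_i^*+a_ia_i^*=I$. Finally, let
\[
M:=\diag(\epsilon,2\epsilon,\dots,r\epsilon)\quad\text{and}\quad Y:=U(I-M^2)^{1/2},
\]
and define $A,B$ by \eqref{E:pair}. They have super-identical pseudospectra by Proposition~\ref{P:pairs}.

We have $A=V^*W$, where
\[
V^*:=\begin{pmatrix}S&a&0\\0&0&I\end{pmatrix}
\quad\text{and}\quad
W:=\begin{pmatrix}I&0\\0&Y\\0&M\end{pmatrix}.
\]
Both $V$ and $W$ are isometries from $\CC^N$ into $\CC^{N+r}$.
Therefore $I-A^*A=W^*(I-VV^*)W$ is positive semidefinite, of rank at most $r$.
In other words, the largest singular value of $A$ is $1$, with multiplicity at least $N-r$.

Since $\chi_i(j\epsilon)=\epsilon^rU_{ij}\ne0$, there is a polynomial $p$ that is divisible by $\chi_1\cdots\chi_r$
and equal to $1$ at $\epsilon,\dots,r\epsilon$. Then
\[
p(A)=\begin{pmatrix}0&L\\0&I\end{pmatrix},
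\]
and the relation $Ap(A)=p(A)A$ gives $Le_j=(j\epsilon I-S)^{-1}aYe_j$.
By \eqref{E:companion}, the $i$-th block of the column $\epsilon^rLe_j$ is
\[
\frac{Y_{ij}}{U_{ij}}\,\Gamma_i^{-1/2}\bigl(1,j\epsilon,\dots,(j\epsilon)^{r-1}\bigr)^T,
\]
which tends to $e_1$. For $B$, the corresponding limit is $(\overline{U_{ij}}/U_{ij})e_1$.
Thus, after deletion of zero rows and columns, the limit of $\epsilon^rp(A)$ is the $r\times r$ matrix of ones,
and that of $\epsilon^rp(B)$ is $\overline{\Phi(U)}$. This establishes \eqref{E:limits}.
\end{proof}

The last example exploits a standard contrast from dyadic analysis:
Haar functions are orthonormal, whereas their absolute values are far from being so.

\begin{proof}[Proof of Theorem~\ref{T:ranktwo}]
Consider the $N$ words $w=w_1\cdots w_{|w|}$ in the letters $0,1$ of length $|w|\le n$, including the empty word.
For small $\delta>0$, define
\[
f(w):=\sum_{k=1}^{|w|}i^{w_k}\delta^k\quad\text{and}\quad t(w):=\sum_{k=1}^{|w|}(-1)^{w_k}\delta^{3k}.
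\]
In the Hermitian case, set $\lambda(w):=t(w)$ and $\kappa:=1$.
In the unitary case, set $\lambda(w):=e^{it(w)}$ and $\kappa:=i$.
For small $\delta$ the numbers $\lambda(w)$ are distinct, so there is a polynomial $p$ with $p(\lambda(w))=f(w)$ for all $w$.

Let $v$ range over the words of length less than $n$, and $x$ over those of length $n$.
Apply Proposition~\ref{P:pairs} with $1\times1$ blocks $S_i$, taking
$S:=\diag(\lambda(v))$, $a:=I$, $M:=\diag(\lambda(x))$ and
\[
Y_{vx}:=2^{(|v|-n)/2}\,\delta^{|v|+1}\bigl(f(x)-f(v)\bigr).
\]
The matrix $Y$ has rank at most two, so $A$ and $B$ are perturbations of $S\oplus M$ of the required kind.

The diagonal blocks of $p(A)$ and $p(B)$ tend to $0$ as $\delta\to0$.
With $k:=|v|$, the $(v,x)$-entries of their upper right blocks are, respectively,
\[
2^{(k-n)/2}\delta^{k+1}\frac{(f(x)-f(v))^2}{\lambda(x)-\lambda(v)}
\quad\text{and}\quad
2^{(k-n)/2}\delta^{k+1}\frac{|f(x)-f(v)|^2}{\lambda(x)-\lambda(v)}.
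\]
Suppose that $v$ is not an initial segment of $x$, the first disagreement being in position $m\le k$.
Then $f(x)-f(v)=O(\delta^m)$ and $|\lambda(x)-\lambda(v)|\sim2\delta^{3m}$.
Both entries are therefore $O(\delta^{k+1-m})$, and tend to $0$.
If $v$ is an initial segment of $x$, then
\[
f(x)-f(v)\sim i^{x_{k+1}}\delta^{k+1}
\quad\text{and}\quad
\lambda(x)-\lambda(v)\sim\kappa(-1)^{x_{k+1}}\delta^{3k+3}.
\]
It follows that the two upper right blocks converge to $\kappa^{-1}H^+$ and $\kappa^{-1}H$ respectively, where
\[
H_{vx}:=\begin{cases}(-1)^{x_{k+1}}2^{(k-n)/2}&\text{if $v$ is an initial segment of $x$},\\0&\text{otherwise},\end{cases}
\]
and $H^+_{vx}:=|H_{vx}|$.

The rows of $H$ are the Haar functions on $\{0,1\}^n$. They are orthonormal, so $\|H\|=1$.
On the other hand, $H^+$ maps the unit vector with all entries equal to $2^{-n/2}$
to the vector with entries $2^{-|v|/2}$, whose squared norm is $\sum_{k=0}^{n-1}2^k2^{-k}=n$.
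Hence $\|p(B)\|\to1$ and $\|p(A)\|\to\|H^+\|\ge\sqrt n$. It remains only to take $\delta$ small enough.
\end{proof}

\end{document}
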